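\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathsf A}
\newcommand{\Cc}{\mathsf C}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}

\title{Convergence of Transformers under a Harmonic Recency Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer that generates forever converges at high temperature, but may
oscillate at low temperature. We ask whether a recency bias can stop the
oscillation. Weighting each past position by one over its distance leaves the
equilibria of the model unchanged. We prove that this bias forces the cache to
converge almost surely to a unique limit, provided that the Jacobian of the mean
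cache map nowhere has a \emph{real} eigenvalue that is at least one. The Jacobian
may be arbitrarily large, and the transformer may have any depth, MLPs, RoPE, and
local layers. A second criterion shows that the three-token counterexample of
Blumer et al.\ converges under this bias at every temperature. We also show that
no other power of the distance gives the first result, and that one four-token
transformer fails to converge under every recency bias.
\end{abstract}

\section{Introduction}

We study how the long-run behavior of a generating transformer depends on the
weight it gives to its past. Blumer et al.~\cite{blumer} describe such a model by
the distribution $\eta_t$ of the vectors in its global KV cache, and by a map
$\Gamma$ that sends a frozen cache to the average law of the next vector written.
They prove that $\eta_t$ follows the ODE $d\eta/ds=\Gamma(\eta)-\eta$ on the time
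scale $s=\log t$. Above a model-dependent temperature, $\Gamma$ is a contraction
and the cache converges. Below it, even a three-token model can circle its only
equilibrium forever.

Raising the temperature obtains convergence by changing $\Gamma$, and so changes
the equilibria. Our question is the following: \textsl{can we keep $\Gamma$, and
obtain convergence by changing only how attention weights old positions against
recent ones?}

A \emph{recency bias} adds $\log w_k$ to the global attention score of the
position $k$ steps back, where $1=w_0\ge w_1\ge\cdots\ge0$. Attention then reads
a weighted cache distribution, while $\Gamma$ stays the same. Sliding windows and
ALiBi~\cite{alibi} have summable weights, so the newest token keeps a fixed share
of the cache and the sampling noise never averages out. We show that the
borderline choice $w_k=1/(k+1)$, the \emph{harmonic} bias, behaves differently
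from these and from unbiased attention.

\paragraph{Convergence.}
Consider the eigenvalues $z$ of the Jacobian of $\Gamma$. Without a bias, an
equilibrium is linearly unstable as soon as some $z$ has real part greater than
$1$. Under the harmonic bias, only the ray $[1,\infty)$ can obstruct convergence.
If no eigenvalue lies on this ray at an equilibrium, the cache converges to that
equilibrium with positive probability. If no eigenvalue lies on it at any cache
state, the equilibrium is unique and convergence is almost sure
(Theorem~\ref{thm:main}). The theorem holds for the multi-layer class
of~\cite{blumer}, with a condition on differences replacing the Jacobian when the
network is only Lipschitz.

We also prove a Lyapunov criterion. For the ODE one can use the gradient of a
convex function. Under the harmonic bias any monotone vector field will do,
including a pure rotation. For the three-token example of~\cite{blumer}, the fact
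that the drift always turns the same way then proves convergence, at every
temperature (Corollary~\ref{cor:three}).

\paragraph{Harmonic Averages.}
The proofs do not go through an ODE. The harmonic bias gives weight about $b$ to
the last $t^b$ positions, for each $0\le b\le1$, so all time scales take part. If
the cache is nearly constant over $t^b$ steps, then over slightly longer
stretches $\eta-b\,\Gamma(\eta)$ is nearly constant. When this map is locally
invertible, the cache is nearly constant over the longer stretches too. We can
therefore raise $b$ from $0$ to $1$, and only an eigenvalue equal to $1/b$ can
stop us.

\paragraph{Non-Convergence.}
Two results mark the limits of this effect. For $w_k=(k+1)^{-\gamma}$ with any
$\gamma\ne1$, some attention-only transformer fails to converge although its
Jacobian never has a positive eigenvalue (Theorem~\ref{thm:power}). And if real
eigenvalues above $1$ are allowed, a single transformer defeats every recency
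bias (Theorem~\ref{thm:nobias}).

\subsection{Background}

The vocabulary $\Sigma$ is finite, $x_t$ is the $t$th token, $\cF_t$ is the
history up to time $t$, and $\tau>0$ is the temperature. Generation starts from
an arbitrary fixed prompt. We write $d_1$ for the $1$-Wasserstein distance and
$\eta(\varphi)=\int\varphi\,d\eta$.

Given a recency bias and a sequence $y$, define
\[
S_t=\sum_{k<t}w_k,\qquad a_{t,p}=\frac{w_{t-p}}{S_t},\qquad
\A_t[y]=\sum_{p=1}^t a_{t,p}\,y_p .
\]
The weight $a_{t,p}$ is nonincreasing in $t$ and nondecreasing in $p$. Hence, if
$\|y_p\|\le M$ for all $p$,
\begin{equation}\label{eq:step}
\|\A_t[y]-\A_{t-1}[y]\|\le \frac{2M}{S_t},\qquad
\|\A_t[y_{\cdot+j}]-\A_t[y]\|\le\frac{2Mj}{S_t}.
\end{equation}
If $S_t\to\infty$ and $y_t$ converges, then $\A_t[y]$ has the same limit.

We call a bias \emph{harmonic} if $kw_k$ has a finite positive limit. This
includes $w_k=1/(1+rk)$ for each $r>0$. For a harmonic bias, $S_t$ is asymptotic
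to a multiple of $\log t$, so $S_{\lfloor t^b\rfloor}/S_t\to b$.

\section{Harmonic Averages}
\label{sec:det}

This section is deterministic, and the bias is harmonic. Let $K$ be a nonempty
compact convex subset of a real Hilbert space $\cH$, let $M$ bound the norm on
$K$, and let $F:K\to K$ be $L$-Lipschitz. A sequence $(m_t)$ in $K$ is an
\emph{approximate orbit} if
\[
e_t:=m_t-\A_t[F(m)]\longrightarrow0 ,
\]
where $F(m)$ denotes the sequence $(F(m_p))$. In Section~\ref{sec:multi} we show
that the cache of a transformer gives such a sequence.

\subsection{Limiting Dynamics}

We say that $F$ is \emph{stretch-free at} a point of $K$ if there is a $\kappa>0$
such that, for all $m,m'\in K$ near that point,
\begin{equation}\label{eq:sf}
\bigl\|(m-m')-b\,(F(m)-F(m'))\bigr\|\ge\kappa\|m-m'\|
\qquad\text{for all } b\in[0,1].
\end{equation}
Contractions are stretch-free. So are many maps with a large Jacobian.

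\begin{lemma}\label{lem:jac}
Suppose $F$ extends to a $C^1$ map near $m$, and $DF(m)$ is compact and has no
eigenvalue in $[1,\infty)$. Then $F$ is stretch-free at $m$.
\end{lemma}
\begin{proof}
By the Fredholm alternative, $I-b\,DF(m)$ is invertible for each $b\in[0,1]$. The
inverses are continuous in $b$, hence uniformly bounded. On a small ball around
$m$, the map $F-DF(m)$ has an arbitrarily small Lipschitz constant, and
\eqref{eq:sf} follows.
\end{proof}

The next lemma carries out the induction over time scales.

\begin{lemma}\label{lem:scales}
Let $U\subseteq K$ and $r,\kappa>0$, and suppose \eqref{eq:sf} holds whenever
$m,m'\in U$ and $\|m-m'\|\le r$. For every $\epsilon>0$ there are $\delta>0$ and
$T$ with the following property. If $t\ge T$, and $m_1,\dots,m_t\in K$ satisfy
$m_p\in U$ and $\|e_p\|\le\delta$ for $t/2\le p\le t$, then
$\|m_t-F(m_t)\|\le\epsilon$.
\end{lemma}
\begin{proof}
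Fix an integer $N\ge2$ with $L/N\le\kappa/2$ and
$2M/N\le\min\{\kappa r/4,\epsilon/2\}$. Below, $o(1)$ tends to zero as
$t\to\infty$ and $\delta\to0$, uniformly in the sequence and in all indices. Put
$y_p=F(m_p)$, $h_i=\lfloor t^{i/N}\rfloor$, $t_i=t/2+it/(4N)$, and
\[
\Omega(h,u)=\max\{\|m_p-m_s\|:\ u\le s\le p\le t,\ p-s\le h\}.
\]
We claim that $\Omega(h_i,t_i)=o(1)$ for $0\le i\le N-1$. The case $i=0$ follows
from \eqref{eq:step}.

Assume the claim for some $i\le N-2$, and write $h=h_i$, $h'=h_{i+1}$, $b=i/N$.
Let $u\ge t_i$, and let $u+h'\le s\le p\le t$ with $p-s\le h'$. Since $S_p/S_t$
and $S_s/S_t$ are $1+o(1)$,
\[
m_p-m_s=\frac1{S_t}\Bigl(\sum_{k<p}w_ky_{p-k}-\sum_{k<s}w_ky_{s-k}\Bigr)+o(1).
\]
We split the lags $k$ into three ranges.

(i) The lags $k<h$ have total weight $b+o(1)$. By the induction hypothesis,
$y_{p-k}=y_p+o(1)$ and $y_{s-k}=y_s+o(1)$ there. They contribute
$b(y_p-y_s)+o(1)$.

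(ii) The lags $h\le k<h'$ have total weight $1/N+o(1)$, and each has
$\|y_{p-k}-y_{s-k}\|\le\min\{2M,L\,\Omega(h',u)\}$.

(iii) For the lags $k\ge h'$, collect the coefficient of each $y_n$. Since $w$ is
nonincreasing, the absolute values of these coefficients sum to at most
$2(p-s)w_{h'}/S_t=O(1/S_t)$.

Together these give
\[
\|(m_p-m_s)-b(y_p-y_s)\|\le\tfrac1N\min\{2M,L\,\Omega(h',u)\}+o(1).
\]
If $\|m_p-m_s\|\le r$, then \eqref{eq:sf} yields
\begin{equation}\label{eq:half}
\|m_p-m_s\|\le\min\{r/4,\ \tfrac12\Omega(h',u)\}+o(1).
\end{equation}
The condition $\|m_p-m_s\|\le r$ holds for $p=s$. It persists as $p$ increases,
by \eqref{eq:half} and because consecutive terms differ by $o(1)$. Hence
\[
\Omega(h',u+h')\le\tfrac12\Omega(h',u)+o(1).
\]
Starting from $u=t_i$, we can apply this $\lfloor t/(4Nh')\rfloor$ times without
passing $t_{i+1}$. That number tends to infinity, so $\Omega(h',t_{i+1})=o(1)$,
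proving the claim.

Finally, the lags below $h_{N-1}$ have weight $1-1/N+o(1)$, and
$y_{t-k}=y_t+o(1)$ on them. Thus $\|m_t-y_t\|\le2M/N+o(1)$, which is at most
$\epsilon$ for large $t$ and small $\delta$.
\end{proof}

\begin{theorem}\label{thm:global}
If $F$ is stretch-free at every point of $K$, then $F$ has exactly one fixed
point, and every approximate orbit converges to it.
\end{theorem}
\begin{proof}
By compactness, Lemma~\ref{lem:scales} applies with $U=K$ and some $r,\kappa$. So
every approximate orbit has $m_t-F(m_t)\to0$, and all its limit points are fixed
points. It remains to show that there is exactly one.

For $a\in K$, define $m_t(a)=\A_t[y]$ recursively by $y_1=a$ and
$y_{p+1}=F(m_p(a))$. By \eqref{eq:step}, this sequence has $\|e_t\|\le2M/S_t$.
Hence fixed points exist, and by Lemma~\ref{lem:scales} and compactness $m_t(a)$
approaches the set of fixed points uniformly in $a$. Distinct fixed points are
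more than $r$ apart, by \eqref{eq:sf} with $b=1$. For large $t$, the continuous
map $a\mapsto m_t(a)$ therefore sends the connected set $K$ into the ball of
radius $r/3$ around a single fixed point. This map fixes every fixed point of
$F$, so there is only one.
\end{proof}

We also need a local version. It says that an orbit is captured once its weighted
past is close to a stretch-free fixed point.

\begin{lemma}\label{lem:trap}
Let $F$ be stretch-free at a fixed point $m^*$. There are $\delta>0$ and $T$ such
that an approximate orbit converges to $m^*$ if, for some $n\ge T$ and all $t>n$,
\begin{equation}\label{eq:trap}
\|e_t\|\le\delta
\qquad\text{and}\qquad
\sum_{p\le n}a_{t,p}\|F(m_p)-m^*\|\le\delta .
\end{equation}
\end{lemma}
\begin{proof}
Let \eqref{eq:sf} hold on $U=\{m\in K:\|m-m^*\|\le r\}$. Taking $b=1$ gives
\begin{equation}\label{eq:resid}
\kappa\|m-m^*\|\le\|m-F(m)\|\qquad(m\in U).
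\end{equation}
Let $\delta_0,T$ come from Lemma~\ref{lem:scales} with $\epsilon=\kappa r/2$. Put
$\delta=\min\{\delta_0/2,r/16\}$, and increase $T$ until $2M/S_T\le r/4$.

Replace $m_1,\dots,m_n$ by $m^*$. The new sequence has error $0$ up to time $n$,
and error at most $2\delta$ afterwards by \eqref{eq:trap}. By \eqref{eq:step},
its steps have length at most $4\delta+r/4\le r/2$. If all its terms before time
$t>n$ lie within $r/2$ of $m^*$, then $m_t\in U$. Lemma~\ref{lem:scales} and
\eqref{eq:resid} then place $m_t$ within $r/2$ of $m^*$ as well. So $m_t\in U$ for
all $t>n$. Applying Lemma~\ref{lem:scales} to the original sequence gives
$m_t-F(m_t)\to0$, and \eqref{eq:resid} finishes the proof.
\end{proof}

\subsection{Monotone Fields}

A map $v:K\to\cH$ is \emph{monotone} if $\langle v(m)-v(m'),m-m'\rangle\ge0$ for
all $m,m'$. Gradients of convex functions are monotone, and so are skew-symmetric
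linear maps. We show that an approximate orbit cannot keep drifting against such
a field.

\begin{lemma}\label{lem:mono}
For every continuous monotone $v$ and every approximate orbit,
\[
\liminf_{J\to\infty}\ 2^{-J}\sum_{t\le2^J}\langle v(m_t),F(m_t)-m_t\rangle\ge0 .
\]
\end{lemma}
\begin{proof}
Let $T=2^J$ and $y_t=F(m_t)$. We extend sequences on $\{1,\dots,T\}$ periodically
and use the norm $\|f\|_2^2=T^{-1}\sum_{t\le T}\|f_t\|^2$. Let $E_j$ replace a
sequence by its averages over the dyadic blocks of length $2^j$. These are nested
orthogonal projections, with $E_0=I$. Put
\[
X=\frac1J\sum_{j=0}^{J-1}E_jy ,
\]
a sequence in $K$. We prove the inequality for $X$, and then show that $m$ is
close to $X$.

(i) We have the identity
\begin{equation}\label{eq:ident}
y-X=\sum_{j=1}^{J-1}\frac{J}{j(j+1)}\,(X-E_jX).
\end{equation}
Both sides are linear in $y$ and vanish on constants. If $y$ is in the range of
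$E_{i-1}-E_i$, then $X=(i/J)y$, and the right side is
$\sum_{j=i}^{J-1}\frac J{j(j+1)}X=(J/i-1)X$, as required. On a dyadic block $Q$
of length $2^j$,
\[
\sum_{t\in Q}\langle v(X_t),X_t-(E_jX)_t\rangle
=\frac1{2|Q|}\sum_{s,t\in Q}\langle v(X_t)-v(X_s),X_t-X_s\rangle\ge0 .
\]
So \eqref{eq:ident} gives $\sum_{t\le T}\langle v(X_t),y_t-X_t\rangle\ge0$.

(ii) Let $(D_jy)_t$ be the average of $y_{t-k}$ over $2^j\le k+1<2^{j+1}$, with
weights proportional to $w_k$. The sum of the $w_k$ in this range has a positive
limit as $j\to\infty$, and the $w_k$ with $T/J\le k<T$ sum to $O(\log J)$. Hence
$m_t=J^{-1}\sum_{j<J}(D_jy)_t+o(1)$, uniformly for $T/J\le t\le T$.

Fix an integer $\ell\ge1$. For $\ell\le j\le J-\ell$, write
\[
y=(y-E_{j-\ell}y)+(E_{j-\ell}-E_{j+\ell})y+E_{j+\ell}y .
\]
The first term is killed by $E_j$. Its partial sums are $O(2^{j-\ell})$ and the
kernel of $D_j$ has total variation $O(2^{-j})$, so summation by parts shows that
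$D_j$ maps it to $O(2^{-\ell})$. The third term is fixed by $E_j$, and by $D_j$
except at a fraction $O(2^{-\ell})$ of the times. Since $D_j$ and $E_j$ have norm
at most $1$,
\[
\|D_jy-E_jy\|_2\le2\|(E_{j-\ell}-E_{j+\ell})y\|_2+O(2^{-\ell/2}).
\]
By orthogonality, $\sum_j\|(E_{j-\ell}-E_{j+\ell})y\|_2^2\le2\ell M^2$. Averaging
over $j$, and letting $J\to\infty$ and then $\ell\to\infty$, we obtain
$\|m-X\|_2\to0$.

The function $(m,y)\mapsto\langle v(m),y-m\rangle$ is uniformly continuous on
$K\times K$, so (i) and (ii) prove the lemma.
\end{proof}

\begin{theorem}\label{thm:mono}
Let $F$ be stretch-free at a fixed point $m^*$. Suppose some continuous monotone
$v$ satisfies
\begin{equation}\label{eq:lyap}
\langle v(m),F(m)-m\rangle<0\qquad\text{for all } m\in K\setminus\{m^*\}.
\end{equation}
Then every approximate orbit converges to $m^*$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mono} and compactness, the fraction of times $t\le2^J$ spent
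outside any given neighborhood of $m^*$ tends to zero. So $g_t=\|F(m_t)-m^*\|$
satisfies $\sum_{t\le2^J}g_t=o(2^J)$.

Take $\delta$ from Lemma~\ref{lem:trap}. Call $n$ bad if some backward average
$(g_{n-\ell+1}+\dots+g_n)/\ell$, with $1\le\ell\le n$, exceeds $\delta$. Covering
the bad times by disjoint such intervals, greedily from the right, shows that at
most $\delta^{-1}\sum_{t\le2^J}g_t$ times up to $2^J$ are bad. Hence there are
arbitrarily large $n$ that are not bad.

For such an $n$ and any $t>n$, the weights $a_{t,1},\dots,a_{t,n}$ are
nondecreasing and sum to at most $1$. So $\sum_{p\le n}a_{t,p}g_p$ is a
nonnegative combination of backward averages with total coefficient at most $1$,
and is at most $\delta$. Since $e_t\to0$, Lemma~\ref{lem:trap} applies.
\end{proof}

\section{Multi-Layer Transformer}
\label{sec:multi}

We use the model of~\cite[Section~3]{blumer}. It has finitely many global
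attention layers and fixed-window local attention layers, all causal, with RoPE
at arbitrary frequencies. Keys and values are computed from the input of their
layer. The position-wise maps (projections, MLPs, residual maps, and
normalization) are locally Lipschitz. We call the transformer \emph{smooth} if
they are $C^1$. The same harmonic bias is applied in every global head.

Let $z_p$ list the rotated keys and the values that position $p$ writes in all
global layers. The cache distribution, and its unweighted version, are
\[
\eta_t=\sum_{p\le t}a_{t,p}\,\delta_{z_p},\qquad
\bar\eta_t=\frac1t\sum_{p\le t}\delta_{z_p}.
\]
Consider a global head of dimension $d$, with rotated query $\mathbf q$ and with
key and value coordinates $\mathbf k(z)$, $\mathbf v(z)$. Its output at time $t$
is
\begin{equation}\label{eq:attn}
\frac{\int\mathbf v(z)\,e^{\langle\mathbf q,\mathbf k(z)\rangle/\sqrt d}\,d\eta_t(z)}
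{\int e^{\langle\mathbf q,\mathbf k(z)\rangle/\sqrt d}\,d\eta_t(z)}.
\end{equation}
The bias enters only through $\eta_t$. Attention outputs are averages of values,
so we can choose, layer by layer, a compact set $\cZ$ that contains every vector
the network writes when its cache is supported on $\cZ$.

\subsection{Frozen Cache Dynamics}

We first place the cache in a Hilbert space, using the feature map of the
exponential kernel. For each global head take the vector
\[
(1,\mathbf v(z))\otimes\bigoplus_{n\ge0}
\frac{(d^{-1/4}\mathbf k(z))^{\otimes n}}{\sqrt{n!}},
\]
and let $\Psi(z)\in\cH$ be the direct sum over heads. The map $\Psi$ is smooth.
The set $K$ of all $m=\eta(\Psi)$, for $\eta$ a distribution on $\cZ$, is compact
and convex. The denominator of \eqref{eq:attn}, and each coordinate of its
numerator, is the inner product of $m$ with a smooth function of $\mathbf q$. The
denominators are bounded away from zero on a neighborhood of $K$. So the network
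reads the cache only through $m$, and is Lipschitz in $m$. We write
$m_t=\eta_t(\Psi)$.

We recall the frozen chain from~\cite{blumer}. Let $\theta$ be the vector of RoPE
frequencies, $H_\theta$ the closure of its multiples modulo $2\pi$, and
$\mu_\theta$ the uniform measure on $H_\theta$. Suppose the cache is frozen at
$m$. The next token $a$ then has a law $q_{m,\omega}(a\mid u)$ that depends on
the phase $\omega\in H_\theta$ and on the last $W$ tokens $u$, for a fixed $W$.
That token writes a vector $G(m,u,\omega,a)\in\cZ$. We use three facts.
\begin{enumerate}[label=(F\arabic*),nosep]
\item For continuous $f$, the averages $k^{-1}\sum_{j<k}f(\omega+j\theta)$
converge to $\int f\,d\mu_\theta$ uniformly in $\omega$
\cite[Lemma~5]{blumer}.
\item There are laws $\pi_m(\omega)$ on $\Sigma^W$ such that, from any $u$ at
phase $\omega$, the law after $j$ steps is exponentially close in $j$ to
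$\pi_m(\omega+j\theta)$. The constants depend only on $W$, $|\Sigma|$, and a
positive lower bound for $q$ \cite[Lemma~6]{blumer}.
\item The part of $G$ written by a global layer depends on the cache only through
its marginals on earlier global layers, and is Lipschitz in them for $d_1$
\cite[proof of Lemma~10]{blumer}.
\end{enumerate}
Define
\[
\Gamma(m',m)=\int_{H_\theta}\sum_{u,a}\pi_{m'}(\omega)(u)\,
q_{m',\omega}(a\mid u)\,\delta_{G(m,u,\omega,a)}\,d\mu_\theta(\omega),
\qquad
F(m)=\Gamma(m,m)(\Psi).
\]
The map of~\cite{blumer} is $\Gamma(\eta)=\Gamma(m,m)$ with $m=\eta(\Psi)$. Thus
$F:K\to K$ is $\Gamma$ written in the coordinates that attention reads, and
$\eta\mapsto\eta(\Psi)$ is a bijection between their fixed points. Neither map
depends on the bias.

\begin{lemma}\label{lem:F}
The map $(m',m)\mapsto\Gamma(m',m)$ is Lipschitz for $d_1$, and $F$ is Lipschitz.
For a smooth transformer, $F$ is $C^1$ near $K$ and $DF(m)$ is compact.
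\end{lemma}
\begin{proof}
By (F2), $\pi_m(\omega)$ is the limit of products of transition matrices over the
preceding phases. Changing the factor $j$ steps back creates a vector of total
mass zero, which the later factors shrink exponentially in $j$. So $\pi$, like
$q$ and $G$, is Lipschitz in $m$ and continuous in $\omega$. This proves the
first claim.

In the smooth case, the same bound allows termwise differentiation. So $\pi$, $q$
and $G$ are $C^1$ in $m$ near $K$, with derivatives jointly continuous in
$(m,\omega)$. All three take values in finite-dimensional spaces. Hence $DF(m)$
is the integral over $H_\theta$ of a norm-continuous family of finite-rank
operators, and is compact.
\end{proof}

\subsection{Weighted Cache Dynamics}

We now show that $(m_t)$ is almost surely an approximate orbit. For later use we
allow an initial stretch of text to be forced. Fix $m^*\in K$ and
$0\le n\le\infty$. In the \emph{$n$-forced} process, after the prompt, $x_{t+1}$
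is drawn from the frozen law $q_{m^*,t\theta}$ when $t<n$, and from the
transformer when $t\ge n$. The cache vectors are always computed by the
transformer. Put $\Gamma_t=\Gamma(m^*,m_t)$ for $t<n$ and
$\Gamma_t=\Gamma(m_t,m_t)$ for $t\ge n$. The case $n=0$ is ordinary generation.

\begin{lemma}\label{lem:avg}
For every $\delta>0$ there are $C,c>0$, independent of $n$, such that
\[
\Pr\Bigl[d_1\Bigl(\eta_t,\sum_{p\le t}a_{t,p}\Gamma_p\Bigr)>\delta\Bigr]
\le Ce^{-c\log^2t}.
\]
In particular, this distance tends to zero a.s., and for $n<\infty$ the sequence
$(m_t)$ is a.s.\ an approximate orbit of $F$.
\end{lemma}
\begin{proof}
By the Arzel\`a--Ascoli theorem, it suffices to prove the bound for one
$1$-Lipschitz test function $\varphi$ on $\cZ$. Fix a block length $k$ and let
$B_p=k^{-1}\sum_{j=1}^k\varphi(z_{p+j})$. By \eqref{eq:step},
$\eta_t(\varphi)=\A_t[B]+O(k/S_t)$.

Suppose $p$ is beyond the prompt, $p>2W$, and $p\notin(n-k,n)$. The next $k$
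tokens and cache vectors are computed from the caches at times between $p-W$ and
$p+k$. By \eqref{eq:step}, these are all within $O(k/\log p)$ of $m_p$. Replacing
them by $m_p$ changes the conditional law of the $k$ tokens by $O(k^2/\log p)$ in
total variation, and each cache vector by $O(k/\log p)$.

After this replacement, (F2) and then (F1) show that the conditional mean of
$B_p$ is within $\epsilon_k$ of $\Gamma_p(\varphi)$, where $\epsilon_k\to0$. The
bound is uniform, because the functions of $\omega$ being averaged form a compact
family as $m_p$ ranges over $K$. The excluded values of $p$ have total weight
$O(k/S_t)$. So we have the deterministic bound
\[
\Bigl|\sum_{p\le t}a_{t,p}\bigl(\E[B_p\mid\cF_p]-\Gamma_p(\varphi)\bigr)\Bigr|
\le\epsilon_k+o(1),
\]
uniformly in $n$. Choose $k$ with $\epsilon_k<\delta/3$.

The variables $B_p-\E[B_p\mid\cF_p]$ are bounded, and are martingale differences
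along each residue class of $p$ modulo $k$. Moreover,
$\sum_pa_{t,p}^2=O(1/\log^2t)$. By Azuma's inequality on each class, their
weighted sum exceeds $\delta/3$ in absolute value with probability at most
$2ke^{-c\log^2t}$. This proves the bound. It is summable in $t$ and $\Psi$ is
Lipschitz, so the remaining claims follow from the Borel--Cantelli lemma.
\end{proof}

\subsection{Convergence at Any Temperature}

We can now prove the main result. By Lemmas~\ref{lem:jac} and~\ref{lem:F}, for a
smooth transformer, $F$ is stretch-free at every $m$ where $DF(m)$ has no
eigenvalue in $[1,\infty)$.

\begin{theorem}\label{thm:main}
Fix a transformer, a temperature $\tau>0$, a harmonic bias, and a prompt.
\begin{enumerate}[label=(\roman*),nosep]
\item If $F$ is stretch-free at every point of $K$, then $\Gamma$ has a unique
fixed point $\eta^*$, and $\eta_t\to\eta^*$ a.s.
\item If $\eta^*$ is a fixed point of $\Gamma$ and $F$ is stretch-free at
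$m^*=\eta^*(\Psi)$, then $\eta_t\to\eta^*$ with positive probability.
\item If, in addition to the hypothesis of (ii), some continuous monotone $v$
satisfies \eqref{eq:lyap}, then $\eta_t\to\eta^*$ a.s.
\end{enumerate}
Whenever $\eta_t$ converges, the unweighted cache $\bar\eta_t$ has the same
limit.
\end{theorem}
\begin{proof}
If $m_t\to m^*$, then $\Gamma(m_t,m_t)\to\eta^*$, and Lemma~\ref{lem:avg} gives
$\eta_t\to\eta^*$ a.s.\ on this event. So (i) and (iii) follow from
Lemma~\ref{lem:avg} together with Theorems~\ref{thm:global} and~\ref{thm:mono}.

For (ii), first consider the $\infty$-forced process. Suppose the marginals of
$\eta_t$ on the first $j-1$ global layers converge to those of $\eta^*$. By (F3),
the $j$th marginal of $\Gamma(m^*,m_t)$ converges to that of
$\Gamma(m^*,m^*)=\eta^*$. By Lemma~\ref{lem:avg}, so does the $j$th marginal of
$\eta_t$. By induction all the marginals converge. Then (F3) gives
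$\Gamma(m^*,m_t)\to\eta^*$, and hence $\eta_t\to\eta^*$, a.s. It follows that
\[
R_n:=\sum_{p\le n}a_{n,p}
\bigl(\|F(m_p)-m^*\|+\|\Gamma(m^*,m_p)(\Psi)-m^*\|\bigr)\longrightarrow0
\qquad\text{a.s.}
\]

The variable $R_n$ has the same law in the $n$-forced process. In that process,
for $t>n$, we have $a_{t,p}\le a_{n,p}$. So the sum in \eqref{eq:trap} is at most
$R_n$, and
\[
\|e_t\|\le R_n+\operatorname{Lip}(\Psi)\,
d_1\Bigl(\eta_t,\sum_{p\le t}a_{t,p}\Gamma_p\Bigr).
\]
By Lemma~\ref{lem:avg} and a union bound, \eqref{eq:trap} holds for all $t>n$
with probability tending to $1$ as $n\to\infty$. By Lemma~\ref{lem:trap}, there
is therefore a finite continuation of the prompt after which $m_t\to m^*$ with
positive probability. The transformer generates this continuation with positive
probability, which proves (ii).

For the last claim, the coefficient of $\delta_{z_p}$ in
$T^{-1}\sum_{t\le T}\eta_t$ is at least $S_{T-p+1}/(TS_T)$. The same is true in
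$\bar\eta_T$. These lower bounds sum to $1-o(1)$, so the two measures are $o(1)$
apart in total variation.
\end{proof}

\subsection{Single-Layer Examples}
\label{sec:examples}

The proof of Theorem~\ref{thm:main} works for any Lipschitz $\Psi$ such that the
network is a Lipschitz function of $\eta(\Psi)$. For a single layer without
position encodings, we may take $\cZ=\Sigma$ and let $m$ be the weighted token
distribution $P$.

In the three-token example of~\cite[Section~4]{blumer}, the next token has law
\[
F(P)_i\propto\exp(-cP_{i+1}/\tau),
\]
with indices modulo $3$. Without a bias, its token frequencies a.s.\ fail to
converge when $c/\tau>6$.

\begin{corollary}\label{cor:three}
Under a harmonic bias, for all $c,\tau>0$, the weighted and unweighted token
frequencies of this model converge a.s.\ to $(\frac13,\frac13,\frac13)$.
\end{corollary}
\begin{proof}
At the uniform distribution, $DF$ has eigenvalues $0$ and
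$\frac c{3\tau}e^{\pm i\pi/3}$, so $F$ is stretch-free there. Let
$v(P)_i=P_{i+1}-P_{i+2}$. This map is skew-symmetric, so it is monotone and
$\langle v(P),P\rangle=0$. With $f(s)=e^{-cs/\tau}$, the number
$-\langle v(P),F(P)-P\rangle$ is a positive multiple of
\[
\sum_jf(P_j)(P_{j+1}-P_j)\ \ge\ \sum_j\int_{P_j}^{P_{j+1}}f(s)\,ds=0 .
\]
Since $f$ is strictly decreasing, the inequality is strict unless $P$ is uniform.
Theorem~\ref{thm:main}(iii) applies.
\end{proof}

The bias does not prevent lock-in. The two-token example of~\cite{blumer} has
$F(x)=\tanh(ax/\tau)$. For $\tau<a$, its two nonzero fixed points have $F'<1$, so
each is still the limit with positive probability.

Our remaining examples are \emph{sign models}. Here $\Sigma=\{-1,1\}^d$, each
token is its own input and output embedding, and $W_Q=W_K=0$. We take
$m_t=\A_t[x]\in[-1,1]^d$. The value matrix, followed by an optional MLP, produces
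an output $g(m_t)$. Token $x$ has logit $\langle g(m_t),x\rangle$, so the
coordinates of $x_{t+1}$ are conditionally independent, with mean
\[
F(m_t)=\tanh(g(m_t)/\tau)\qquad\text{(coordinatewise).}
\]

\begin{corollary}\label{cor:sign}
Let $g(m)=Bm$, where all principal minors of $-B$ are nonnegative. Then $DF$ has
no positive eigenvalue at any point or temperature. Under a harmonic bias,
$m_t\to0$ a.s.\ at every temperature.
\end{corollary}
\begin{proof}
We have $DF(m)=DB$ for a positive diagonal matrix $D$. Expanding in principal
minors gives $\det(zI-DB)\ge z^d>0$ for $z>0$. Theorem~\ref{thm:main}(i) applies,
and the unique fixed point is $0$.
\end{proof}

\section{Non-Convergence}

Both results in this section use sign models whose only fixed point is $0$. We
write $|\cdot|$ for the $\ell^1$ norm. The idea is that a model which converges
must also tolerate a push too small to be detected statistically.

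\begin{lemma}\label{lem:push}
Take a sign model whose only fixed point is $0$, with any recency bias, and
suppose its cache converges with positive probability. For every $\delta>0$ and
all large $n$, there is a text of length $n$ with the following property. Let
$h_t\in\mathbb R^d$ be deterministic, with $|h_t|\le n^{-3/4}$ and $h_t=0$ unless
$n<t\le2n$. Continue the text once by the model, giving $x$, and once with the
conditional mean of $x'_t$ changed to $F(m'_{t-1})+h_t$. Under any coupling, the
event
\[
\mathcal E=\{|m_t|\le\delta\text{ and }|m'_t|\le\delta\text{ for all }t\ge n\}
\]
has probability at least $3/4$.
\end{lemma}
\begin{proof}
The step $m_{t+1}-m_t$ is $x_{t+1}/S_{t+1}$ plus an $\cF_t$-measurable vector. If
$S_\infty<\infty$, it has norm at least $1/S_\infty$ with conditional probability
bounded below, and hence infinitely often a.s. So $S_t\to\infty$. Apart from the
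prompt, $\sum_pa_{t,p}(x_p-F(m_{p-1}))$ is then a sum of martingale differences
with variance $O(1/S_t)$. It follows that any limit of $m_t$ is a.s.\ a fixed
point, and so $m_t\to0$ with positive probability.

Hence, for some $n_0$, the event $\{|m_t|\le\delta\text{ for all }t\ge n_0\}$ has
positive probability. By L\'evy's zero--one law, for all large $n$ some text of
length $n$ gives it conditional probability at least $0.9$. The coordinates of
$F$ are bounded away from $\pm1$, so the relative entropy between the laws of
$x'$ and $x$ is $O(\sum_t|h_t|^2)=O(n^{-1/2})$. By Pinsker's inequality, the same
event has probability at least $0.85$ for $x'$.
\end{proof}

We couple $x$ and $x'$ by using the same uniform variable for each coordinate of
each token. Let $\cF_t$ now contain both histories, and put
\[
f_t=\E[x'_t-x_t\mid\cF_{t-1}],\qquad\zeta_t=x'_t-x_t-f_t .
\]
Both vanish for $t\le n$. For $t\ge n$,
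\begin{equation}\label{eq:diff}
f_{t+1}=h_{t+1}+F(m'_t)-F(m_t),\qquad m'_t-m_t=\A_t[f+\zeta].
\end{equation}
Coordinate $i$ of $x'_t-x_t$ equals $2\operatorname{sign}(f_{t,i})$ with
conditional probability $|f_{t,i}|/2$, and is $0$ otherwise. So
$|\zeta_{t,i}|\le2$, and the conditional means of $|\zeta_{t,i}|$ and
$\zeta_{t,i}^2$ are at most $2|f_{t,i}|$.

\subsection{Other Power Laws}

Let $B(m_1,\dots,m_d)=(-m_d,m_1,\dots,m_{d-1})$. We call the sign model with
$g(m)=Bm$ the \emph{ring} of length $d$. It is a single-layer attention-only
transformer. The proper principal minors of $-B$ vanish and $\det(-B)=1$, so by
Corollary~\ref{cor:sign} the harmonic bias makes every ring converge at every
temperature.

\begin{theorem}\label{thm:power}
Let $w_k=(k+1)^{-\gamma}$. If $\gamma>1$, the cache of every ring a.s.\ fails to
converge. If $0\le\gamma<1$ and $d>2/(1-\gamma)$, the cache of the ring of length
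$d$ a.s.\ fails to converge at every sufficiently low temperature.
\end{theorem}
\begin{proof}
The case $\gamma>1$ has summable weights, and was covered in the proof of
Lemma~\ref{lem:push}. Let $\alpha=1-\gamma\in(0,1]$. The continuous analogue of
$\A$, and its symbol, are
\[
\Cc f(t)=\frac\alpha{t^\alpha}\int_0^t(t-s)^{\alpha-1}f(s)\,ds,
\qquad
\hat c(\mu)=\alpha\int_0^1(1-u)^{\alpha-1}u^\mu\,du .
\]

(i) \textit{An unstable mode.} The matrix $B$ is orthogonal and has the
eigenvalue $e^{i\pi/d}$. By Stirling's formula for the beta integral, as
$\tau\to0$ the function $\xi\mapsto\tau^{-1}\hat c(\tau^{-1/\alpha}\xi)$ converges
to a positive multiple of $\xi^{-\alpha}$, locally uniformly on
$\operatorname{Re}\xi>0$. This limit takes the value $e^{-i\pi/d}$, because
$\pi/(d\alpha)<\pi/2$. By Hurwitz's theorem, for all small $\tau$ there is a $\mu$
with
\begin{equation}\label{eq:root}
\operatorname{Re}\mu>0,\qquad e^{i\pi/d}\,\hat c(\mu)=\tau .
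\end{equation}
Fix such a $\tau$ and $\mu$. For each eigenvalue $z$ of $B$, the equation
$z\hat c(\xi)=\tau$ has only countably many roots. Choose
$\sigma\in(0,\operatorname{Re}\mu)$ that is not the real part of any of them.

For functions on $(0,\infty)$ that vanish on $(0,n]$, put
\[
\|f\|=\int_n^\infty|f(t)|\,(t/n)^{-\sigma}\,\frac{dt}t .
\]
In the variable $\log t$, the operator $\Cc$ acts on $t^{-\sigma}f(t)$ by
convolution with an $L^1$ kernel, whose Fourier transform takes the values
$\hat c(\sigma+iy)$. Wiener's lemma says that if $k\in L^1(\mathbb R)$ and
$1-\hat k$ has no real zero, then $f\mapsto f-k*f$ is invertible on $L^1$.
Diagonalizing $B$, we obtain, whenever $\|f\|<\infty$,
\begin{equation}\label{eq:wiener}
\|f\|\le C\,\|f-\tau^{-1}B\,\Cc f\| .
\end{equation}
Here and below, $C$ depends only on $d,\alpha,\tau,\mu,\sigma$.

Suppose the cache converges with positive probability. Fix a small $\epsilon>0$.
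Apply Lemma~\ref{lem:push} with $\delta$ so small that $DF$ is within $\epsilon$
of $B/\tau$ on $\{|m|\le\delta\}$. We regard sequences as step functions,
$f(t)=f_{\lceil t\rceil}$, and put $\Cc'f(t)=\A_{\lceil t\rceil-1}[f]$. The
sequence $f$ in \eqref{eq:diff} is bounded, so $\|f\|<\infty$.

(ii) \textit{Discretization.} Let $c(t,s)$ and $c'(t,s)$ be the kernels of $\Cc$
and $\Cc'$. Then
\[
\|\Cc'f-\Cc f\|\le\|f\|\,\sup_{s>n}\int_s^\infty
|c'(t,s)-c(t,s)|\,(s/t)^{1+\sigma}\,dt .
\]
We have
$c'(t,s)=(\lceil t\rceil-\lceil s\rceil)^{\alpha-1}/S_{\lceil t\rceil-1}$ when
$\lceil t\rceil>\lceil s\rceil$, and $c'(t,s)=0$ otherwise. Since
$S_t\sim t^\alpha/\alpha$, it follows that $c'\le Cc$, and that
$c'(us,s)/c(us,s)\to1$ as $s\to\infty$ for each $u>1$. By dominated convergence,
$\|\Cc'f-\Cc f\|\le\epsilon\|f\|$ for large $n$.

(iii) \textit{Noise.} We claim that, with probability tending to $1$ as
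$n\to\infty$,
\begin{equation}\label{eq:noise}
\|\Cc'\zeta\|\le\epsilon\|f\|+O(\log n/n).
\end{equation}
On sequences, our norm is equivalent to $\sum_{t>n}b_t|f_t|$, where
$b_t=(t/n)^{-\sigma}/t$. Fix $0<\beta<1/2$, and split the sum $\A_t[\zeta]$ at
$p=(1-\beta)t$.

The terms with $p>(1-\beta)t$ contribute at most $C\beta^\alpha\|\zeta\|$ to the
norm, since $\sum_{t=p}^{p/(1-\beta)}a_{t,p}\le C\beta^\alpha$ for large $p$. The
variables $Z_p=nb_p|\zeta_p|/(2d)$ lie in $[0,1]$, so
$\exp\sum_{p\le t}(Z_p-2\E[Z_p\mid\cF_{p-1}])$ is a supermartingale. Hence
$\|\zeta\|\le C\|f\|+C\log n/n$ with probability at least $1-1/n$.

For $p\le(1-\beta)t$ we have $a_{t,p}\le1/(\beta t)$. Put $\lambda=\beta^2t$, so
that $\lambda a_{t,p}\le\beta$. From $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\E\bigl[e^{\pm\lambda a_{t,p}\zeta_{p,i}}\mid\cF_{p-1}\bigr]
\le e^{2\beta\lambda a_{t,p}|f_{p,i}|}.
\]
By Markov's inequality, except with probability $2d/t^2$,
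\[
\Bigl|\sum_{p\le(1-\beta)t}a_{t,p}\zeta_p\Bigr|
\le2\beta\,\A_t[|f|]+\frac{2d\log t}{\beta^2t}.
\]
We take a union bound over $t>n$ and sum with the weights $b_t$. Choosing $\beta$
small in terms of $\epsilon$ gives \eqref{eq:noise}.

(iv) \textit{The contradiction.} With positive probability, $\mathcal E$ and
\eqref{eq:noise} both hold. Then \eqref{eq:diff} and step (ii) give
\[
f-\tau^{-1}B\,\Cc f=h+R,\qquad\|R\|\le C\epsilon\|f\|+o(n^{-3/4}).
\]
For small $\epsilon$ and large $n$, \eqref{eq:wiener} now gives
$\|f\|\le Cn^{-3/4}$, and so $\|R\|\le C\epsilon n^{-3/4}$.

Let $\ell$ be a unit row vector with $\ell B=e^{i\pi/d}\ell$, and let
\[
\Lambda f=\int_n^\infty\ell f(t)\,(t/n)^{-\mu}\,\frac{dt}t .
\]
Since $\operatorname{Re}\mu>\sigma$, we have $|\Lambda f|\le C\|f\|$. By Fubini's
theorem $\Lambda\Cc f=\hat c(\mu)\Lambda f$, so \eqref{eq:root} gives
$\Lambda(f-\tau^{-1}B\,\Cc f)=0$. Therefore
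$|\Lambda h|=|\Lambda R|\le C\epsilon n^{-3/4}$.

We are free to choose the push. Take a coordinate vector $e$ with $\ell e\ne0$,
and $u\in(1,2]$ with $\int_1^us^{-\mu-1}ds\ne0$. Let $h_t=n^{-3/4}e$ for
$n<t\le un$, and $h_t=0$ otherwise. Then $n^{3/4}|\Lambda h|$ has a positive limit
that does not depend on $\epsilon$. This is a contradiction for small $\epsilon$.
\end{proof}

\subsection{No Universal Bias}

Our last example has a real instability at its only fixed point.

\begin{theorem}\label{thm:nobias}
For every temperature there is a four-token transformer, with one attention layer
and one ReLU MLP, whose cache a.s.\ fails to converge under every recency bias.
\end{theorem}
\begin{proof}
Let $\chi$ clip a real number to $[-1,1]$, and let $\rho(s)=s-\chi(40s)/40$. Take
the sign model with $d=2$ and
\[
g(m)/\tau=\bigl(\chi(40m_1)-2\rho(m_2),\ \ \chi(40m_2)+2\rho(m_1)\bigr).
\]
A ReLU network with one hidden layer computes $g$.

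We first check that $0$ is the only fixed point. Put
$\psi(s)=\operatorname{artanh}s-\chi(40s)$ and $s_*=\tanh1$. The functions $\psi$
and $\rho$ are odd. We have $-1\le\psi<0$ on $(0,s_*)$, $\psi(s_*)=0$, $\psi>0$ on
$(s_*,1)$, and $\rho(s_*)>1/2$. A fixed point $(m_1,m_2)$ satisfies
$\psi(m_1)=-2\rho(m_2)$ and $\psi(m_2)=2\rho(m_1)$, so
\[
\psi(m_1)\rho(m_1)+\psi(m_2)\rho(m_2)=0 .
\]
If one coordinate has absolute value at least $s_*$, then $|\psi|>1$ at the
other. That coordinate then has absolute value greater than $s_*$, and the sum is
positive. So both coordinates lie in $(-s_*,s_*)$, where both terms are
nonpositive and must vanish. This forces $\rho(m_1)=\rho(m_2)=0$, then
$\psi(m_1)=\psi(m_2)=0$, and so both coordinates are $0$.

Suppose the cache converges with positive probability. Apply
Lemma~\ref{lem:push} with $\delta=1/40$ and $h_t=(n^{-3/4},0)$ for $n<t\le2n$. On
$\{|m|\le\delta\}$, the first coordinate of $F$ depends only on the first
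coordinate of $m$, with slope at least $40/\cosh^21>16$. So on $\mathcal E$,
induction on $t$ gives $x'_{t,1}\ge x_{t,1}$ and
\begin{equation}\label{eq:grow}
f_{t+1,1}\ge h_{t+1,1}+16\sum_{p\le t}a_{t,p}\,(x'_{p,1}-x_{p,1}).
\end{equation}

Let $N_T$ count the times $t\le T$ with $x'_{t,1}\ne x_{t,1}$, and let
$V_T=\sum_{t\le T}|f_{t,1}|/2$ be its compensator. Since $w$ is nonincreasing,
each $p\le T$ has $\sum_{t=p}^{2T-1}a_{t,p}\ge S_T/S_{2T}\ge1/2$. On $\mathcal E$,
\eqref{eq:grow} therefore gives
\[
V_{2n}\ge n^{1/4}/2,\qquad V_{2T}\ge8N_T .
\]
The process $\exp(V_T/2-N_T)$ is a supermartingale. So with probability at least
$1-e^{-2}$, we have $N_T\ge V_T/2-2$ for all $T$. This event meets $\mathcal E$.
On the intersection, for large $n$, we get $N_{2n}\ge2$, and
$N_{2T}\ge4N_T-2\ge3N_T$ for all $T\ge2n$. This contradicts $N_T\le T$.
\end{proof}

Both theorems concern the weighted cache, which is the state the model reads. For
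summable weights they make no claim about the unweighted frequencies. A sliding
window, for instance, gives a finite Markov chain, whose frequencies do converge.

\section{Related Work}

\paragraph{Long-run generation.}
The closest work is that of Blumer et al.~\cite{blumer}. The model, the map
$\Gamma$, the block comparison with a frozen cache, and the two- and three-token
examples are theirs. Their convergence theorem needs a contraction, and rests on
the ODE method of stochastic approximation~\cite{benaim}. Xiang~\cite{xiang}
studies how a prompt fades from the hidden state, and Yellin Bergovoy et
al.~\cite{yellin} study memory under a finite window. For uniform weights,
non-convergence to unstable points goes back to Pemantle~\cite{pemantle}. Our
weighted averages are not of the recursive form that his theorem assumes.

\paragraph{Position biases.}
Logarithmic biases are already in use. They are one variant of
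KERPLE~\cite{kerple}, which was designed for length extrapolation. Anson et
al.~\cite{anson} arrive at harmonic decay of expected attention by asking that all
ranges of scales receive similar weight. They also rescale the scores, which we
do not. Herasimchyk et al.~\cite{heras} analyze position bias as depth grows.
These papers do not address convergence during generation. The kernel view of
attention that we use to define $\Psi$ is standard~\cite{tsai}.

\paragraph{Averaging and long memory.}
Iterating a map through weighted means is Mann's method~\cite{mann}. Harmonic
means are classical in summability theory. So is the linear scalar case with
uniform weights, which is Mercer's theorem and requires $\operatorname{Re}z<1$
\cite{hardy}. It is also known that power-law memory enlarges the region of
\emph{linear} stability. By Matignon's theorem~\cite{matignon}, a fractional
system of order $\alpha$ is unstable only in a sector of half-angle $\alpha\pi/2$.
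Our results concern the endpoint at which this sector closes. We show that a
pointwise spectral condition then gives global convergence of the nonlinear
system, a statement we have not found in the literature. Its analogue for ODEs,
the Markus--Yamabe conjecture, is false from dimension three on~\cite{cima}.

Several of our tools have precedents. Raising $b$ from $0$ to $1$ resembles the
continuation method for fixed points~\cite{eaves}, and uniqueness in
Theorem~\ref{thm:global} is close to a theorem of Kellogg~\cite{kellogg}.
Convexity inequalities for equations with memory~\cite{vergara} correspond to the
gradient case of Lemma~\ref{lem:mono}. Comparing moving averages with dyadic
martingales is an idea from ergodic theory~\cite{jkrw}. The ring is a negative
feedback loop of the repressilator type~\cite{elowitz}.

\paragraph{Learning in games.}
As noted in~\cite{blumer}, the three-token example is a logit dynamic for
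rock--paper--scissors~\cite{hommes}. That game has been studied with scale-free
memory~\cite{luba} and with recency-weighted sampling~\cite{aurell}. Shamma and
Arslan~\cite{shamma} stabilize fictitious play by adding derivative terms, whereas
Corollary~\ref{cor:three} uses only a positive average of past play.
Theorem~\ref{thm:nobias} is in the spirit of the impossibility theorem of Hart and
Mas-Colell~\cite{hart}.

\section{Conclusion}

A harmonic recency bias keeps the equilibria of a transformer, and makes its cache
converge at any temperature at which the mean cache map is stretch-free. It is the
only power law that does so, and no recency bias makes every transformer converge.
The convergence is slow, since the newest token alone has weight of order
$1/\log t$, and we have not proved a rate. Our conditions are sufficient, and we
have shown that a real eigenvalue above $1$ prevents convergence only in an
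example. A general converse remains open, as does the case of different biases in
different heads.

\begin{thebibliography}{99}\small
\bibitem{anson} B.~Anson, X.~Wang, L.~Aitchison. Scale-invariant attention.
arXiv:2505.17083, 2025.
\bibitem{aurell} A.~Aurell, G.~Karreskog. Stochastic stability of a recency
weighted sampling dynamic. arXiv:2009.12910, 2020.
\bibitem{benaim} M.~Bena\"im. Dynamics of stochastic approximation algorithms.
\emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.
\bibitem{blumer} K.~Blumer, D.-C.~Juan, J.~Kleinberg, R.~Kumar, C.~Rashtchian,
A.~Tomkins. Asymptotic behavior of transformers. arXiv:2610.19358, 2026.
\bibitem{kerple} T.-C.~Chi, T.-H.~Fan, P.~Ramadge, A.~Rudnicky. KERPLE: Kernelized
relative positional embedding for length extrapolation. arXiv:2205.09921, 2022.
\bibitem{cima} A.~Cima, A.~van den Essen, A.~Gasull, E.~Hubbers, F.~Ma\~nosas. A
polynomial counterexample to the Markus--Yamabe conjecture. \emph{Adv.\ Math.}
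131, 1997.
\bibitem{eaves} B.~C.~Eaves. Homotopies for computation of fixed points.
\emph{Math.\ Programming} 3, 1972.
\bibitem{elowitz} M.~Elowitz, S.~Leibler. A synthetic oscillatory network of
transcriptional regulators. \emph{Nature} 403, 2000.
\bibitem{hardy} G.~H.~Hardy. \emph{Divergent Series}. Oxford, 1949.
\bibitem{hart} S.~Hart, A.~Mas-Colell. Uncoupled dynamics do not lead to Nash
equilibrium. \emph{Amer.\ Econ.\ Rev.} 93, 2003.
\bibitem{heras} H.~Herasimchyk, R.~Labryga, T.~Prusina, S.~Laue. A structural
theory of position bias in transformers. arXiv:2602.16837, 2026.
\bibitem{hommes} C.~Hommes, M.~Ochea. Multiple equilibria and limit cycles in
evolutionary games with logit dynamics. \emph{Games Econ.\ Behav.} 74, 2012.
\bibitem{jkrw} R.~Jones, R.~Kaufman, J.~Rosenblatt, M.~Wierdl. Oscillation in
ergodic theory. \emph{Ergodic Theory Dynam.\ Systems} 18, 1998.
\bibitem{kellogg} R.~B.~Kellogg. Uniqueness in the Schauder fixed point theorem.
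\emph{Proc.\ Amer.\ Math.\ Soc.} 60, 1976.
\bibitem{luba} I.~Lubashevsky, S.~Kanemoto. Scale-free memory model for multiagent
reinforcement learning. Mean field approximation and rock-paper-scissors dynamics.
arXiv:0911.2406, 2009.
\bibitem{mann} W.~R.~Mann. Mean value methods in iteration.
\emph{Proc.\ Amer.\ Math.\ Soc.} 4, 1953.
\bibitem{matignon} D.~Matignon. Stability results for fractional differential
equations with applications to control processing. \emph{Computational Engineering
in Systems Applications}, 1996.
\bibitem{pemantle} R.~Pemantle. Nonconvergence to unstable points in urn models and
stochastic approximations. \emph{Ann.\ Probab.} 18, 1990.
\bibitem{alibi} O.~Press, N.~Smith, M.~Lewis. Train short, test long: Attention
with linear biases enables input length extrapolation. \emph{ICLR}, 2022.
\bibitem{shamma} J.~Shamma, G.~Arslan. Dynamic fictitious play, dynamic gradient
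play, and distributed convergence to Nash equilibria. \emph{IEEE Trans.\ Automat.\
Control} 50, 2005.
\bibitem{tsai} Y.-H.~H.~Tsai, S.~Bai, M.~Yamada, L.-P.~Morency, R.~Salakhutdinov.
Transformer dissection: A unified understanding of transformer's attention via the
lens of kernel. \emph{EMNLP}, 2019.
\bibitem{vergara} V.~Vergara, R.~Zacher. Optimal decay estimates for
time-fractional and other nonlocal subdiffusion equations via energy methods.
\emph{SIAM J.\ Math.\ Anal.} 47, 2015.
\bibitem{xiang} S.~Xiang. A conditional no-hair theorem for transformers: How
language models forget their prompt. arXiv:2610.24133, 2026.
\bibitem{yellin} R.~Yellin Bergovoy, Y.~David, D.~Gower. Rate, class, and the
missing conserved quantity in language models: contraction, metastability and a
measured memory horizon. arXiv:2612.07486, 2026.
\end{thebibliography}

\end{document}
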